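# Optimal Rates for Ergodic Bounds on the Optimal Value in Subgradient Optimization under Hölderian Growth

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Larsson, Patriksson, and Strömberg (1996b) proved that averaging the linearizations generated by a conditional subgradient method gives lower bounds that converge to the minimum of a convex function over a compact convex set. Later work supplied the rate $t^{-1/2}$. We construct one step length sequence, which satisfies their conditions and does not depend on the program, and we restart the averaging at predetermined iterations. If the objective grows at least like the $p$th power of the distance to a $d$-dimensional solution set, with $p>1$, then the gap between the upper and lower bounds is $O(t^{-\rho})$ up to a logarithmic factor, where
$$\rho=\frac12+\frac1{4(p-1)(d+1)} .$$
For the traditional subgradient method and the subgradient projection method, this exponent is optimal in the worst case, over all step lengths and all lower bounds that rest on convexity alone. For almost every linear perturbation of any convex objective, the procedure achieves the exponent $3/4$.

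## 2 Restarted Ergodic Bounds in Subgradient Optimization

Consider the program
$$[\mathrm P]\qquad f^*=\min_{x\in X}f(x),$$
where $f:\mathbb R^n\to\mathbb R$ is convex and $X$ is nonempty, convex, and compact, with diameter at most $D>0$. Denote the solution set by $X^*$ and its dimension by $d$, and put $m=d+1$. Fix $\bar y\in X^*$ and $r\in(0,D]$ such that $X^*$ contains every point of its affine hull within distance $r$ of $\bar y$.

Starting at $x^0\in X$, the *conditional subgradient method* (Larsson et al., 1996a) generates
$$x^{t+1}=P_X\big(x^t-\alpha_t(\gamma^t+\nu^t)\big),\qquad \gamma^t\in\partial f(x^t),\quad \nu^t\in N_X(x^t), \tag{1}$$
where $P_X$ is the Euclidean projection and $N_X$ the normal cone. The *traditional* method has $\nu^t=0$, and the *subgradient projection* method has $\nu^t=P_{N_X(x^t)}(-\gamma^t)$. Throughout, $\{\nu^t\}$ is assumed bounded, so that $\|\gamma^t+\nu^t\|\le G$ for some $G\ge1$. The divergent series conditions on the step lengths are
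$$\alpha_t>0,\qquad \alpha_t\to0,\qquad \textstyle\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty. \tag{2}$$
Iteration $t$ provides the affine minorant $\ell_t(y)=f(x^t)+(\gamma^t)^\top(y-x^t)$ of $f$.

**Definition 1.** *(Ergodic bound of a window.)* For a *window* $W=\{a,\dots,b-1\}$ of iterations, let
$$A_W=\sum_{s\in W}\alpha_s,\qquad f_W^*=\min_{y\in X}\frac1{A_W}\sum_{s\in W}\alpha_s\ell_s(y),\qquad \operatorname{gap}(W)=\min_{s\in W}f(x^s)-f_W^* .$$

Every $f_W^*$ is a lower bound on $f^*$. Theorem 7 of Larsson et al. (1996b) states that, under (2), the bounds of the windows $\{0,\dots,t-1\}$ converge to $f^*$. These particular bounds are usually slow. If $\ell_s(x^*)<f^*$ for some $s$ and some $x^*\in X^*$, their error for $t>s$ is at least $\alpha_s(f^*-\ell_s(x^*))/A_W$, and (2) forces $A_W=O(\sqrt t)$.

Bounds with error $O(t^{-1/2})$ are provided by dual averaging (Nesterov, 2009) and by accuracy certificates (Nemirovski et al., 2010). The latter also apply to cutting plane methods, which converge faster at a dimension-dependent cost. Gustavsson et al. (2015) study more general averaging weights, and Grimmer and Wang (2026) transfer worst-case guarantees from objective values to primal-dual gaps. For strongly convex objectives with a known modulus, Grimmer and Li (2023) obtain the rate $1/t$ from quadratic minorants.

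Our faster rates use the Hölderian growth condition
$$f(x)-f^*\ge\mu\operatorname{dist}(x,X^*)^p,\qquad x\in X, \tag{3}$$
where $p>1$ and, without loss of generality, $0<\mu\le1$. Under growth conditions, step lengths that decrease geometrically or in stairs are known to accelerate the iterates and their objective values (Goffin, 1977; Yang and Lin, 2018; Johnstone and Moulin, 2020). Under (3), the values then converge at essentially the rate $t^{-p/(2(p-1))}$. Jiang et al. (2026) adapt to unknown growth by means of certificates built within a bundle-level method. Our subject is the lower bounds available from the iteration (1) itself. They remain valid whether or not (3) holds.

We begin with two estimates of a standard kind. Since $P_X$ is nonexpansive and $(\nu^t)^\top(x^t-y)\ge0$ for $y\in X$,
$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2-2\alpha_t\big(f(x^t)-\ell_t(y)\big)+G^2\alpha_t^2,\qquad y\in X. \tag{4}$$

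**Lemma 2.** *For every window $W=\{a,\dots,b-1\}$,*
$$\operatorname{gap}(W)\le\frac{D\|x^b-x^a\|}{A_W}+\frac{G^2}2\max_{s\in W}\alpha_s, \tag{5}$$
$$\|x^b-y\|^2\le\|x^a-y\|^2+G^2\sum_{s\in W}\alpha_s^2,\qquad y\in X^*. \tag{6}$$

*Proof.* Sum (4) over $W$. For (5), choose $y$ attaining $f_W^*$ and use $\|x^a-y\|^2-\|x^b-y\|^2\le2D\|x^b-x^a\|$. For (6), use $\ell_s(y)\le f^*\le f(x^s)$. □

Write $\delta_t=\operatorname{dist}(x^t,X^*)$ and $R(\eta)=(G^2\eta/\mu)^{1/p}$. The next estimate is a variant of the recursion of Johnstone and Moulin (2020).

**Lemma 3.** *If (3) holds and $\alpha_t\le\eta\le1/G$, then*
$$\delta_{t+1}\le\max\Big\{\delta_t-\frac{G^2\eta\,\alpha_t}{2R(\eta)},\ 2R(\eta)\Big\}.$$

*Proof.* We have $G\eta\le R(\eta)$, because $(G\eta)^p\le G\eta\le G^2\eta/\mu$. Hence $\delta_t\le R(\eta)$ implies $\delta_{t+1}\le2R(\eta)$.

If $\delta_t>R(\eta)$, then $G^2\alpha_t\le\mu\delta_t^p$, and (4) at the solution nearest to $x^t$ gives $\delta_{t+1}^2\le\delta_t^2-\mu\alpha_t\delta_t^p$. Therefore $\delta_{t+1}\le\delta_t-\frac12\mu\alpha_t\delta_t^{p-1}$, and $\mu\delta_t^{p-1}\ge G^2\eta/R(\eta)$. □

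By (5), a window gives a good bound when its endpoints are close relative to its total step length. Lemma 3 allows us to bring both endpoints near $X^*$, but the iterates may still travel along $X^*$. The following lemma shows that such travel cannot be substantial on $d+1$ successive, well separated scales. Its proof quantifies the classical fact that vectors in an open half-space with pairwise nonpositive inner products are linearly independent.

**Lemma 4.** *Let $0<\beta\le\frac12$, $0<\sigma\le r/6$, and $\sigma_k=\sigma\beta^{2k-1}$. Let $y^0,\dots,y^m$ be points of the affine hull of $X^*$, each within distance $\beta\sigma_m$ of $X^*$ and within distance $D$ of $\bar y$. Suppose that*
$$\|y^k-y\|^2\le\|y^{k-1}-y\|^2+\sigma_k^2,\qquad y\in X^*,\quad k=1,\dots,m. \tag{7}$$
*Then $\|y^k-y^{k-1}\|\le\Lambda\beta\sigma_k$ for some $k\in\{1,\dots,m\}$, where $\Lambda=17D^2/r^2$.*

*Proof.* Suppose instead that $y^k-y^{k-1}=L_ke_k$ with $\|e_k\|=1$ and $L_k>\Lambda\beta\sigma_k$ for all $k$. Expanding (7) gives
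$$L_k^2+2L_ke_k^\top(y^{k-1}-y)\le\sigma_k^2,\qquad y\in X^*.$$
The solution nearest to $y^{k-1}$ yields $L_k^2-L_k\sigma_k\le\sigma_k^2$. Thus $L_k\le2\sigma_k$, and $\sum_{i\ge k}L_i\le3\sigma_k$. Discarding the term $L_k^2$ yields
$$e_k^\top(y^{k-1}-y)\le\sigma_k/\beta,\qquad y\in X^*. \tag{8}$$

For $j<k$, apply (8) at the solution nearest to $y^{j-1}$:
$$e_k^\top(y^{k-1}-y^{j-1})\le\sigma_k/\beta+\beta\sigma_m\le2\beta\sigma_j .$$
Since $y^{k-1}-y^{j-1}=L_je_j+\sum_{j<i<k}L_ie_i$, we get $L_je_k^\top e_j\le2\beta\sigma_j+3\sigma_{j+1}\le4\beta\sigma_j$. Consequently,
$$e_k^\top e_j\le4/\Lambda,\qquad j\ne k. \tag{9}$$
Next apply (8) at $y=\bar y-re_k\in X^*$. As $\|y^{k-1}-y^0\|\le3\sigma_1$,
$$e_k^\top(\bar y-y^0)\ge r-\sigma-3\sigma_1\ge r/2. \tag{10}$$

The $d+1$ vectors $e_k$ lie in a $d$-dimensional subspace. Hence $\sum_kc_ke_k=0$ for some coefficients with $\sum_k|c_k|=1$. After a change of sign, the positive coefficients have a sum $\theta\ge\frac12$. Put
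$$e=\sum_{c_k>0}c_ke_k=\sum_{c_k<0}|c_k|e_k .$$
Multiplying the two expressions and using (9) gives $\|e\|^2\le4\theta(1-\theta)/\Lambda\le1/\Lambda$. On the other hand, (10) gives $D\|e\|\ge r/4$. Thus $\Lambda\le16D^2/r^2$, a contradiction. □

## 3 A Bounding Procedure with Sweeping Step Lengths

We let the step lengths descend in stairs and then raise them again. The short steps return the iterate to the vicinity of $X^*$, while the long steps supply the weight $A_W$.

**Definition 5.** *(Sweeps and rounds.)* Let $h>0$, let $N,K,q$ be positive integers, and put $\beta=2^{-q}$. The *round* $(h,N,K,q)$ consists of consecutive *sweeps*, numbered $0,\dots,K$. Put $\eta_0=h$ and $\eta_k=h\beta^{2k-1}$ for $k\ge1$. Sweep $k$ takes $N$ steps of each of the lengths
$$\eta_k,\ \eta_k/2,\ \eta_k/4,\ \dots,\ h\beta^{2K},$$
in this order.

A round has at most $6K^2qN$ steps. With $\rho$ as in Section 1, define
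$$\beta_*=\Big(\frac{c_0}{h\sqrt N}\Big)^{1/(2m)}N^{1/2-\rho},\qquad c_0=\Big(\frac{2^pG^{2-p}}{\mu}\Big)^{1/(p-1)}. \tag{11}$$

**Lemma 6.** *Let (3) hold. Suppose that a round starts within distance $2R(h)$ of $X^*$, and that*
$$h\le1/G,\qquad 12Gh\sqrt N\le r,\qquad K\ge m,\qquad \beta\ge\beta_* .$$
*Then one of its sweeps $W$ satisfies $\operatorname{gap}(W)\le39GD^3r^{-2}\beta/\sqrt N$.*

*Proof.* Put $\bar\eta=h\beta^{2m}$. The condition $\beta\ge\beta_*$ says that $\bar\eta\ge c_0N^{-p/(2(p-1))}$. Equivalently,
$$2R(\eta)\le G\eta\sqrt N\qquad\text{for all }\eta\ge\bar\eta. \tag{12}$$
By Lemma 3 and (12), $N$ steps of a length $\eta\in[\bar\eta,h]$ reduce a distance of at most $4R(\eta)$ to at most $2R(\eta)$. Since $2R(\eta)\le4R(\eta/2)$, this argument can be repeated down to the length $\bar\eta$. Shorter steps preserve the bound $2R(\bar\eta)$, again by Lemma 3. Applying this successively to the sweeps $0,\dots,m$ shows that their final points $z^0,\dots,z^m$ lie within distance $2R(\bar\eta)$ of $X^*$.

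Let $\sigma=2Gh\sqrt N$ and $\sigma_k=\sigma\beta^{2k-1}=2G\eta_k\sqrt N$ for $1\le k\le m$. By (12), $2R(\bar\eta)\le\beta\sigma_m$. Let $y^k$ be the projection of $z^k$ onto the affine hull of $X^*$. Over sweep $k$ we have $G^2\sum\alpha_s^2\le\sigma_k^2/3$, so (6) gives, for $y\in X^*$,
$$\|y^k-y\|^2\le\|z^{k-1}-y\|^2+\tfrac13\sigma_k^2\le\|y^{k-1}-y\|^2+\beta^2\sigma_m^2+\tfrac13\sigma_k^2 .$$
This implies (7). The distance hypotheses of Lemma 4 hold because the projection does not increase distances to points of $X^*$.

For some $k\in\{1,\dots,m\}$ we therefore have $\|z^k-z^{k-1}\|\le(\Lambda+2)\beta\sigma_k$. This sweep has $A_W\ge N\eta_k$ and step lengths at most $h\beta$. By (5),
$$\operatorname{gap}(W)\le\frac{2(\Lambda+2)GD\beta}{\sqrt N}+\frac{G^2h\beta}2\le\frac{39GD^3}{r^2}\,\frac\beta{\sqrt N}.\qquad\square$$

The best value of $q$ depends on the program, but few enough values are relevant that all of them can be tried.

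**Definition 7.** *(Step lengths and bounds.)* For $j=1,2,\dots$, let
$$h_j=2^{-j/2}/j,\qquad N_j=\lceil2^j/j^3\rceil,\qquad K_j=\lceil j^{1/4}\rceil .$$
*Epoch* $j$ consists of an *opening window* of $2^j$ steps of length $h_j$, followed by the rounds $(h_j,N_j,K_j,q)$ for $q=1,\dots,jK_j$. The epochs are performed in order, in one uninterrupted run of (1).

For $t\ge2$, let $\mathtt{UBD}_t=\min_{s<t}f(x^s)$. Let $\mathtt{LBD}_t$ be the largest $f_W^*$ among the opening windows and sweeps completed in the first $t$ iterations.

The procedure stores one affine function and minimizes it over $X$ once per window. Our main result is the following.

**Theorem 8.** *The step lengths of Definition 7 satisfy (2). Apply the method (1) to* [P] *with these step lengths and with $\{\nu^t\}$ bounded. Then $\mathtt{LBD}_t\le f^*\le\mathtt{UBD}_t$, and the following hold for all $t\ge2$.*

*(a) There is a constant $C$, depending only on $G$ and $D$, such that*
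$$\mathtt{UBD}_t-\mathtt{LBD}_t\le C\,t^{-1/2}\log t .$$

*(b) If (3) holds, there is a constant $C$, depending only on $p,d,\mu,G,D,r$, such that*
$$\mathtt{UBD}_t-\mathtt{LBD}_t\le C\Big(\frac{\log^6t}{t}\Big)^{\rho},\qquad \rho=\frac12+\frac1{4(p-1)(d+1)} .$$

*Proof.* The rounds of epoch $j$ contain at most $6K_j^4j^2N_j\le96j^3N_j=O(2^j)$ steps. The epoch thus has $\Theta(2^j)$ steps, none longer than $h_j$. It contributes $O(j^{-2})$ to $\sum\alpha_t^2$ and at least $2^{j/2}/j$ to $\sum\alpha_t$, which proves (2). The bounds are valid because $\ell_s\le f$.

If $j$ is the last epoch completed at time $t$, then $t=\Theta(2^j)$. Moreover, $\mathtt{UBD}_t-\mathtt{LBD}_t$ is at most the gap of any completed opening window or sweep. By (5), the opening window of epoch $j$ has gap at most $(D^2+G^2)j2^{-j/2}$. This proves (a). It also shows that, for (b), we need only consider $j$ beyond a threshold depending on the listed parameters.

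For large $j$ we have $h_j\le1/G$ and
$$2^j\,\frac{G^2h_j^2}{2R(h_j)}=\frac{G^2}{2j^2R(h_j)}\ge D .$$
By Lemma 3, the opening window ends within distance $2R(h_j)$ of $X^*$, and the iterates stay within this distance for the rest of the epoch.

Next, $j^{-5/2}\le h_j\sqrt{N_j}\to0$ and $K_j\to\infty$. For $h=h_j$ and $N=N_j$, formula (11) gives $\beta_*\to0$ and $\log_2(1/\beta_*)=O(j)$. Hence, for large $j$, the epoch contains the round with $q=\lfloor\log_2(1/\beta_*)\rfloor$. This round has $\beta_*\le\beta\le2\beta_*$ and meets all the hypotheses of Lemma 6. One of its sweeps therefore has gap
$$O\big(\beta_*N_j^{-1/2}\big)=O\big(j^{5/4}N_j^{-\rho}\big)=O\big((j^6/2^j)^\rho\big),$$
where the last step uses $5/4<3\rho$. This proves (b). □

If square summability is not required, one may take $h_j=2^{-j/2}$. The same proof then gives (b), and gives (a) without the logarithm. The logarithm in (b) disappears when the step lengths are tuned.

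**Proposition 9.** *Given $p,d,\mu,G,D,r$ and a sufficiently large $T$, there are predetermined step lengths and windows with the following property. For every program and run with these parameters that satisfy (3), one of the windows ends within $T$ iterations and has gap $O(T^{-\rho})$, uniformly.*

*Proof.* For large $N$, take $N$ steps of length $h=r/(12G\sqrt N)$. By Lemma 3, they bring the iterate within distance $2R(h)$ of $X^*$. Then perform one round with $K=m$ and $\beta_*\le\beta\le2\beta_*$, shortened as follows. Each sweep keeps $N$ steps of its first length, but takes only
$$N_\eta=\big\lceil(2R(\eta)/(G\eta))^2\big\rceil$$
steps of each later length $\eta$.

By (12), $N_\eta\le N$, and $N_\eta$ steps suffice for the distance reduction in the proof of Lemma 6. That proof thus still applies and gives a gap of $O(N^{-\rho})$. Furthermore, $N_\eta\le1+N(\bar\eta/\eta)^{2-2/p}$, and a sweep uses $O(\log N)$ different lengths. The total number of steps is therefore $O(N)$, and we choose $N$ proportional to $T$. □

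## 4 Optimality of the Exponent

The convex function $\max_{s<T}\ell_s$ agrees with all values and subgradients observed in the first $T$ iterations. No lower bound deduced from these data by convexity alone can therefore exceed its minimum over $X$. We show that even this minimum can be inaccurate by a multiple of $T^{-\rho}$.

The construction builds on the familiar slow zigzagging of projections in a narrow wedge. We couple several wedges so that the progress in each limits the progress in the next.

**Theorem 10.** *Let $p>1$ and let $d\ge0$ be an integer. There are positive constants $c,\mu,G,D,r$, depending only on $p$ and $d$, with the following property. For every $T\ge1$ there are a program* [P] *in $\mathbb R^{d+4}$ with these parameters, satisfying (3) and $\dim X^*=d$, a starting point, and a selection of subgradients, such that*
$$\min_{y\in X}\max_{s<T}\ell_s(y)\le f^*-cT^{-\rho}$$
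*for every choice of positive step lengths, in both the traditional method and the subgradient projection method.*

*Proof.* Put
$$M=d+3,\qquad \tau=\frac1{2M\sqrt T},\qquad a=\tau^{1/(p-1)},\qquad \varepsilon=\tau a^{1/(2m)}=\tau^{2\rho}.$$
Let $\varepsilon_1=\tau$ and $\varepsilon_2=\dots=\varepsilon_M=\varepsilon$. The variables are $x=(v,w,u_1,\dots,u_{M-1})$, and $u_M$ denotes the constant $1$. Let $Q$ be the polyhedron given by
$$w+\varepsilon_ku_k\ge k|v|,\qquad k=1,\dots,M. \tag{13}$$
We first study the traditional method for $g(x)=M|v|+w$ on $Q$. It uses the subgradient $(M,1,0,\dots,0)$ when $v\ge0$ and $(-M,1,0,\dots,0)$ otherwise. It starts at $v=0$, $w=1$, $u_1=-a$, with all other variables zero.

*One iteration.* Consider a step of arbitrary length $\alpha>0$ from $x$ to $x'$. By symmetry, assume $v\ge0$. The optimality conditions for the projection provide numbers $\theta_k\in[-1,1]$ and $\lambda_k\ge0$, with $\lambda_k=0$ unless constraint $k$ is active at $x'$, such that
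$$v'=v-M\alpha-\sum_kk\theta_k\lambda_k,\qquad w'=w-\alpha+\sum_k\lambda_k,\qquad u_k'=u_k+\varepsilon_k\lambda_k\quad(k<M).$$
The step length cancels in the combination $Mw'-v'$, and we obtain
$$Mw'-v'\ge Mw-v+\sum_k(M-k)\lambda_k .$$

Suppose that constraint $k$ is active at $x'$, and let $s_k\ge0$ be its slack at $x$. Substitute $w'=k|v'|-\varepsilon_ku_k'$ and $w=s_k+kv-\varepsilon_ku_k$, and use $u_k'\ge u_k$. This gives
$$(M-k)\lambda_k+Ms_k+(Mk-1)v\le(Mk+1)|v'|. \tag{14}$$
If $k<M$, it follows that $\lambda_k\le M^2|v'|$. Subtracting the active constraint $k$ from constraint $k+1$ gives $|v'|\le\varepsilon_{k+1}u_{k+1}'-\varepsilon_ku_k'$. Whether or not constraint $k$ is active, we conclude that
$$0\le u_k'-u_k\le M^2\varepsilon_k\max\{0,\ \varepsilon_{k+1}u_{k+1}'-\varepsilon_ku_k'\},\qquad k<M. \tag{15}$$

*The first $T$ iterations.* Let $U_k$ be the value of $u_k$ after $T$ steps. For $2\le k<M$, the variable $u_k$ is nondecreasing from zero, so (15) gives
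$$U_k\le TM^2\varepsilon^2U_{k+1}\le a^{1/m}U_{k+1}.$$
Since $U_M=1$ and $M-2=m$, we get $U_2\le a$ and $U_k\le1$ for $k\ge3$. By (15), each step then increases $u_1$ by at most $2M^2\tau^2a=a/(2T)$. All iterates up to time $T$ therefore satisfy
$$-a\le u_1\le-\tfrac a2,\qquad 0\le u_2\le a,\qquad 0\le u_k\le1\ \ (k\ge3),\qquad w\ge|v|+\tfrac12a^p. \tag{16}$$
The last inequality follows from constraint 1 and $\tau a=a^p$.

*The feasible set.* The point $\hat y=(0,-\varepsilon,1,\dots,1)$ belongs to $Q$. By constraint $M$, it minimizes both linear functions $\pm Mv+w$ over $Q$, with value $-\varepsilon$. It is thus a fixed point of each nonexpansive map $x\mapsto P_Q(x-\alpha\gamma)$ used by the method. Hence
$$\|x^t-\hat y\|\le\|x^0-\hat y\|\le\sqrt{M+6}\le M .$$
Let $X=Q\cap[-2M,2M]^{d+4}$. The iterates lie in the interior of the box, so the run is unchanged when $Q$ is replaced by $X$.

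*The objective.* Let $S\subset X$ be the $d$-dimensional cube given by $v=w=u_1=u_2=0$ and $0\le u_k\le1$ for $3\le k<M$. Define
$$f(x)=\max\{g(x),\ \mu\operatorname{dist}(x,S)^p\},\qquad \mu=(6M)^{-p}.$$
Then $f$ is convex, $f^*=0$, $X^*=S$, and (3) holds. We may take $r=\frac12$, and $G$ and $D$ depending only on $p$ and $d$.

By (16) and $w\le2M$, every iterate up to time $T$ satisfies
$$\operatorname{dist}(x,S)\le2w+2a\le(4M+4)w^{1/p}<6Mw^{1/p}.$$
Thus $f=g$ near these iterates, and the run is also a run for $f$. Each $\ell_s$ with $s<T$ is one of the functions $\pm Mv+w$. Therefore
$$\ell_s(\hat y)=-\varepsilon=f^*-(2M)^{-2\rho}\,T^{-\rho},$$
which proves the claim for the traditional method.

*Subgradient projection.* It suffices to show that $-\gamma^t$ is always a feasible direction, since then $P_{N_X(x^t)}(-\gamma^t)=0$ and the two methods coincide. If $v\ne0$, this direction increases the slack of constraint $k$ at the rate $Mk-1>0$. At an iterate with $v=0$, no constraint is active. Indeed, this is true at $x^0$, and by (14) an active constraint with $v'=0$ would force $v=0$ and $s_k=0$ at the preceding iterate. □

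Theorem 10 covers adaptive step length rules, since it holds for every sequence of positive steps. Together with Proposition 9, it shows that the best worst-case accuracy of these two methods, on the class of programs with the parameters of Theorem 10, is $\Theta(T^{-\rho})$. As $\rho<p/(2(p-1))$, their lower bounds are inherently slower in the worst case than their objective values. The program in Theorem 10 depends on $T$, and an individual program may admit a faster rate.

## 5 Application to Perturbed Programs and Network Flows

The case $p=2$, $d=0$ is typical under linear perturbations. This is a known consequence of Alexandrov's theorem (cf. Bolte et al., 2011), and we include the short argument.

**Corollary 11.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and let $X$ be nonempty, convex, and compact. For Lebesgue almost every $c\in\mathbb R^n$, the procedure of Definition 7, applied to $\min_{x\in X}\{f(x)-c^\top x\}$ with $\{\nu^t\}$ bounded, gives*
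$$\mathtt{UBD}_t-\mathtt{LBD}_t=O\big(t^{-3/4}\log^{9/2}t\big).$$

*Proof.* The function $F(c)=\max_{x\in X}\{c^\top x-f(x)\}$ is finite and convex. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every point. Fix such a point $c$ and a maximizer $x^*$, so that $x^*=\nabla F(c)$. There are $L,b>0$ such that
$$F(c+e)\le F(c)+e^\top x^*+L\|e\|^2\qquad\text{whenever }\|e\|\le b .$$
For $x\in X$, take $e=\theta(x-x^*)$ with $\theta=\min\{b/D,1/(2L)\}$. Since $F(c+e)\ge(c+e)^\top x-f(x)$,
$$f(x)-c^\top x+F(c)\ge\tfrac\theta2\|x-x^*\|^2 .$$
The perturbed program thus has a unique solution and satisfies (3) with $p=2$. Theorem 8(b) applies with $\rho=3/4$. □

Two further classes need no perturbation. If $f$ and $X$ are semialgebraic, the Łojasiewicz inequality gives (3) for some $p$ (see Bolte et al., 2017), so the gap vanishes with an exponent strictly above $1/2$. If $f$ and $X$ are polyhedral, Hoffman's (1952) error bound and the boundedness of $X$ give (3) for every $p>1$, so the gap vanishes faster than any power of $1/t$.

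Larsson et al. (1996b) tested their bounds on the capacity allocation formulation of the multicommodity flow problem (Kennington and Shalaby, 1977). Suppose that each commodity can be routed, with flows restricted to a polytope, and that flow above an allocation is permitted at a linear penalty. The objective is then finite everywhere. It is polyhedral for linear transportation costs and semialgebraic for convex polynomial costs, so the preceding conclusions apply. Each lower bound still requires only one continuous knapsack problem per arc. These conclusions are asymptotic; the constants have not been optimized, and we report no numerical experiments.
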